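# Sharp Error Bounds for the Modes Computed by an Incremental POD Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Fareed and Singler equipped an incremental algorithm for the proper orthogonal decomposition (POD) with a computable bound $e$ on the data error, and used it to bound the errors in the POD modes. We determine how far the mode bounds can be improved, for real data in exact arithmetic. Suppose at most one singular value is discarded per step, and $e<g/\sqrt2$, where $g$ is the gap around the singular value $\sigma_j$. Then the angle between the exact and computed $j$th modes is at most
$$\max_{i=j\pm1}\ \frac12\Big(\arcsin\frac{e}{|\sigma_j-\sigma_i|}+\arcsin\frac{e}{\sigma_j+\sigma_i}\Big).$$
For every such spectrum with $\sigma_{j+1}>0$, we construct runs of the algorithm, with a tolerance lowered at most once, that come arbitrarily close to this value. If only the gap and the operator norm error $\varepsilon$ are known, the best first order bound is $\sqrt{3/2}\,\varepsilon/g$, and the algorithm approaches this value too. More generally, we show that $\sqrt{3/2}$ is the optimal operator norm constant in Wedin's $\sin\Theta$ theorem for an interior cluster of singular values, and we find the optimal constant for every Schatten norm.

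## 1 Introduction

Reduced order models of partial differential equations are often built from the proper orthogonal decomposition (POD) of simulation data. The POD modes are the left singular vectors of the snapshot matrix $U$ with respect to a weighted inner product. When $U$ is too large to store, its singular value decomposition (SVD) can be updated one column at a time [2, 8]. Two truncations keep the rank small, so the output is the SVD of a nearby matrix $\tilde U$.

Fareed and Singler [7] proved that a running sum $e$ of the truncated quantities bounds the operator norm of $U-\tilde U$. From any such bound $\varepsilon$ they derived estimates for the individual singular vectors [7, Theorem 3]. Their estimate for the $j$th mode is of order $\varepsilon^{1/2^j}$, and the estimate for the right singular vector carries an extra term. Later work sharpened the bound on the data error. A Hilbert–Schmidt analysis is given in [10], and Zhang [15] showed that the worst case operator norm error grows like the square root of the number of columns.

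Classical perturbation theory already gives mode errors that are linear in $\varepsilon$ [5, 14], and Dopico [6] treated a common normalization of the left and right vectors. Sun [13] found the first order sensitivity in the Frobenius norm. For leading subspaces there are also rate optimal bounds [3] and exact formulas for a given perturbation [11]. Wedin's theorem [14] has constant $1$ when the unwanted singular values lie on one side of the wanted ones. A POD mode other than the first typically has neighbors on both sides. Treating the two sides separately gives the constant $\sqrt2$ in the operator norm and $2$ in a general unitarily invariant norm. For arbitrary interlacing, the estimates in [9] give $\pi/2$ in the operator norm. To our knowledge, neither the best constant for an interior cluster nor the worst case mode error of the incremental algorithm has been determined.

In this paper, we find both. After recalling the algorithm in Section 2, we observe in Section 3 that $e$ bounds the nuclear norm of the error, provided singular values are discarded one at a time. This leads to a closed form bound for the span of any separated set of modes, valid when $e$ is less than $1/\sqrt2$ times the gap. Section 3 also gives the optimal constants in Wedin's theorem for interior clusters. In Section 4, we construct runs of the algorithm that approach the closed form bound and the operator norm constant $\sqrt{3/2}$. Conclusions follow in Section 5, and the general perturbation results are proved in the Appendix.

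## 2 Background and Algorithm

All matrices are real and all arithmetic is exact. The algorithm in [7] uses the inner product $y^TMx$, where $M$ is symmetric positive definite. Multiplying every column by $M^{1/2}$ turns a run with weight $M$ into a run with weight $I$ and preserves all norms and angles. We therefore take $M=I$.

We write $\|\cdot\|_q$ for the Schatten norm, the $\ell^q$ norm of the singular values. Thus $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_2$ is the Frobenius norm, and $\|\cdot\|=\|\cdot\|_\infty$ is the operator norm. Let $\sigma_i,v_i,w_i$ be the ordered singular values and the left and right singular vectors of $U$, with $\sigma_i=0$ for $i>\operatorname{rank}U$. Tildes denote the same objects for $\tilde U$.

**Definition 1.** Let $J$ be a finite nonempty set of positive integers. Let $\partial J$ be the set of $k\ge1$ such that exactly one of $k$ and $k+1$ belongs to $J$. We call $J$ *admissible* for $U$ if its gap
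$$g=\min_{k\in\partial J}(\sigma_k-\sigma_{k+1})$$
is positive. If $J$ is admissible for both $U$ and $\tilde U$, then $\theta_J$ is the largest principal angle between $\operatorname{span}\{v_j\}_{j\in J}$ and $\operatorname{span}\{\tilde v_j\}_{j\in J}$. The angle $\phi_J$ is defined in the same way from the right singular vectors.

The main cases are a single mode, $J=\{j\}$, and a POD space, $J=\{1,\dots,k\}$.

The algorithm is initialized with the exact SVD of a first column $c_1\neq0$. Suppose $\tilde U$ is the current approximation and $\Pi$ is the orthogonal projection onto its range. By [7, Section 3], a new column $c$ is processed as follows.

1. Set $p=\|c-\Pi c\|$. If $p<\mathrm{tol}$, form $\hat U=[\,\tilde U\ \ \Pi c\,]$. This is a *$p$ truncation*. Otherwise form $\hat U=[\,\tilde U\ \ c\,]$.
2. Discard the positive singular values of $\hat U$ that are at most $\mathrm{tol}_{\rm sv}$, provided a larger one remains. The result is the new $\tilde U$.

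The computed bound $e$ starts at zero. It is increased by $p$ at a $p$ truncation, and by the largest discarded value at a singular value truncation. As in [7], the tolerances may be lowered during a run.

## 3 Error Analysis

We first measure the accumulated error in the nuclear and Frobenius norms. We then convert this information into bounds for the modes.

### 3.1 Accumulated Truncation Errors

Let $p_1,\dots,p_{T_p}$ be the truncated residuals of a run, and let $\hat\sigma_1,\dots,\hat\sigma_{T_{\rm sv}}$ be all the discarded singular values. Define
$$e_q=\Big(\sum_i p_i^q\Big)^{1/q}+\Big(\sum_i\hat\sigma_i^q\Big)^{1/q},\qquad q=1,2.$$
For fixed tolerances,
$$e_2\le\sqrt{T_p}\,\mathrm{tol}+\sqrt{T_{\rm sv}}\,\mathrm{tol}_{\rm sv}.\tag{3.1}$$

We have $e_1=e$ whenever no step discards more than one singular value. This is automatic if $\|c_1\|>\mathrm{tol}_{\rm sv}$, since appending a column decreases no singular value and adds at most one new positive one.

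Frobenius norm bounds of the following kind are known; see [10]. We include the short proof.

**Proposition 1.** For $q=1,2$, we have $\|U-\tilde U\|_q\le e_q$.

*Proof.* The matrix $U-\tilde U$ is a sum of rank one matrices with norms $p_i$ and $\hat\sigma_i$. This proves the case $q=1$.

For $q=2$, write $U-\tilde U=H+F$, where $H$ contains the residual $c-\Pi c$ in each $p$ truncated column and is zero elsewhere. Then $\|H\|_2^2=\sum p_i^2$. We show by induction that $F\tilde U^T=0$ and $\|F\|_2^2=\sum\hat\sigma_i^2$.

If this holds before a step, then the rows of $[\,F\ \ 0\,]$ are orthogonal to those of $\hat U$. Step 2 splits $\hat U$ into the new $\tilde U$ and a discarded part $G$. Their row spaces are orthogonal subspaces of the row space of $\hat U$. The new $F$ is $[\,F\ \ 0\,]+G$, so both assertions persist. ∎

### 3.2 Error Bounds

For $a>b\ge0$ and $0\le\varepsilon\le2^{1/q-1}(a-b)$, define $\Theta_q(a,b,\varepsilon)$ by
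$$\Theta_1=\frac12\arcsin\frac{\varepsilon}{a-b}+\frac12\arcsin\frac{\varepsilon}{a+b},\qquad
\Theta_2=\frac12\arcsin\frac{2\varepsilon\sqrt{a^2+b^2-\varepsilon^2}}{a^2-b^2}.$$
Both functions increase strictly with $\varepsilon$, and both are less than $\pi/4$ when $\varepsilon<(a-b)/\sqrt2$.

Their inverses have a common description. For $0<\theta<\pi/4$ and $1\le q\le2$, let
$$K_\theta(a,b)=\frac1{a^2-b^2}\begin{bmatrix}a/\sin\theta&b/\sin\theta\\ b/\cos\theta&a/\cos\theta\end{bmatrix},\qquad
\rho_q(a,b,\theta)=\|K_\theta(a,b)\|_{\ell^q\to\ell^2}^{-1}.$$
Applying $K_\theta$ to $(1,1)^T$ shows that
$$\rho_q(a,b,\theta)\le2^{1/q}(a-b)\sin\theta\cos\theta\le2^{1/q-1}(a-b).\tag{3.2}$$

**Lemma 1.** For $q=1,2$ and $0<\theta<\pi/4$, we have $\Theta_q(a,b,\rho_q(a,b,\theta))=\theta$.

*Proof.* The $\ell^1\to\ell^2$ norm is the length of the longer column, which is the first. Hence
$$\rho_1=\frac{(a^2-b^2)\sin\theta\cos\theta}{\mu},\qquad \mu=(a^2\cos^2\theta+b^2\sin^2\theta)^{1/2}.\tag{3.3}$$
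Define $\phi\in[0,\theta)$ by $\cos\phi=a\cos\theta/\mu$ and $\sin\phi=b\sin\theta/\mu$. Then $\sin(\theta\pm\phi)=\rho_1/(a\mp b)$ and $\theta\pm\phi\in(0,\pi/2)$. This proves the case $q=1$.

The number $\rho_2$ is the smaller singular value of
$$K_\theta^{-1}=\begin{bmatrix}a\sin\theta&-b\cos\theta\\-b\sin\theta&a\cos\theta\end{bmatrix}.$$
This matrix has squared Frobenius norm $a^2+b^2$ and determinant $\frac12(a^2-b^2)\sin2\theta$. Therefore $2\rho_2(a^2+b^2-\rho_2^2)^{1/2}=(a^2-b^2)\sin2\theta$. ∎

**Theorem 1.** Let $J$ be admissible for $U$ with gap $g$, let $q\in\{1,2\}$, and suppose $e_q\le\varepsilon<g/\sqrt2$. Then $J$ is admissible for $\tilde U$, and
$$\max(\theta_J,\phi_J)\le\max_{k\in\partial J}\Theta_q(\sigma_k,\sigma_{k+1},\varepsilon).\tag{3.4}$$
If $J=\{j\}$ and $\Theta$ denotes the right side, then one choice of sign for the pair $(\tilde v_j,\tilde w_j)$ gives both
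$$\|v_j-\tilde v_j\|\le2\sin(\Theta/2),\qquad\|w_j-\tilde w_j\|\le2\sin(\Theta/2).$$

*Proof.* Take any $\theta$ strictly between the right side of (3.4) and $\pi/4$. By Proposition 1 and Lemma 1,
$$\|U-\tilde U\|_q<\rho_q(\sigma_k,\sigma_{k+1},\theta)\qquad\text{for all }k\in\partial J.$$
Apply Theorem 5 in the Appendix, and let $\theta$ decrease to the right side of (3.4). ∎

The proof is symmetric in $U$ and $\tilde U$. Hence the theorem also holds when the gap and the bound are formed from the computed singular values, and it is then a fully computable estimate. The derivative of $\Theta_2$ at $\varepsilon=0$ recovers the condition number in [13].

Next, we suppose that only the operator norm of the error is known, as in [7, Theorem 3]. For an admissible singleton $\{j\}$, define
$$\kappa_j=\max_{\sum z_i^2=1}\ \bigg[\Big(\sum_i\frac{\sigma_j^2z_i^2}{(\sigma_j^2-\sigma_i^2)^2}\Big)^{1/2}+\Big(\sum_i\frac{\sigma_i^2z_i^2}{(\sigma_j^2-\sigma_i^2)^2}\Big)^{1/2}\bigg],\tag{3.5}$$
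where the sums run over $i=j\pm1$ with $i\ge1$. The next two theorems hold for arbitrary real matrices and are proved in the Appendix.

**Theorem 2.** Let $J=\{j\}$ be admissible for $U$ with gap $g$. Then $1\le g\kappa_j\le\sqrt{3/2}$. If $\|U-\tilde U\|\le\varepsilon<g/2$, then $\vartheta=\max(\theta_J,\phi_J)$ is less than $\pi/4$, and
$$\sin2\vartheta\le\frac{2\varepsilon}{g}\Big(1+(g^2\kappa_j^2-1)\cos2\vartheta\Big)^{1/2}.\tag{3.6}$$
In particular, $\vartheta\le\kappa_j\varepsilon+O(\varepsilon^3)$. Over matrices of all sizes with the given singular values, the coefficient $\kappa_j$ cannot be reduced.

The constant $\sqrt{3/2}$ persists for a cluster of any size and width. With $q'=q/(q-1)$, set
$$C_q=\begin{cases}5/3,&q=1,\\[2pt] \big(1+2^q(3^{q'}-1)^{1-q}\big)^{1/q},&1<q<2,\\[2pt] \sqrt{3/2},&2\le q\le\infty.\end{cases}$$

**Theorem 3.** Let $\tilde V$ and $\tilde W$ have orthonormal columns, let $\tilde\Sigma$ be diagonal with entries in $[a,b]$, and let $0<\delta\le a$. Define the residuals
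$$R=U\tilde W-\tilde V\tilde\Sigma,\qquad S=U^T\tilde V-\tilde W\tilde\Sigma.$$
Let $\Pi_v$ and $\Pi_w$ be the orthogonal projections onto the left and right singular subspaces of $U$ for the singular values in $(a-\delta,b+\delta)$. Then for $1\le q\le\infty$,
$$\max\big(\|(I-\Pi_v)\tilde V\|_q,\ \|(I-\Pi_w)\tilde W\|_q\big)\le\frac{C_q}{\delta}\max(\|R\|_q,\|S\|_q).$$
Each constant $C_q$ is optimal. The constant $5/3$ is valid for every unitarily invariant norm.

When the subspaces have equal dimensions, as in our extremal examples, the left side consists of the usual $\sin\Theta$ distances. For a cluster of singular triples of $\tilde U$, both residual norms are at most $\|U-\tilde U\|_q$.

## 4 Extremal Examples

The errors made by the algorithm have a special structure, since each discarded residual is orthogonal to the current modes. We now show that this structure does not improve the bounds above. We begin with the computed bound $e$ and a prescribed spectrum.

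**Theorem 4.** Let $\sigma_1\ge\dots\ge\sigma_r>0$, let $J\subset\{1,\dots,r-1\}$ be admissible with gap $g$, and let $0<\varepsilon<g/\sqrt2$. Suppose
$$0<\theta<\max_{k\in\partial J}\Theta_1(\sigma_k,\sigma_{k+1},\varepsilon).$$
Then there are data matrices with exactly these positive singular values, and runs with $\theta_J=\theta$, of each of the following types.

(a) There is only one truncation, and $e=e_1<\varepsilon$. The tolerance $\mathrm{tol}$ is lowered at most once. If $\varepsilon\le\sigma_r$, the two tolerances can be fixed and equal.

(b) The tolerances are fixed at $\mathrm{tol}=\mathrm{tol}_{\rm sv}=\varepsilon/\sqrt T$, with $T_p=T$ and $T_{\rm sv}=0$. Here $T$ is any sufficiently large integer.

*Proof.* Let $k$ attain the maximum, and put $a=\sigma_k$ and $b=\sigma_{k+1}$. Let $\rho=\rho_1(a,b,\theta)$ and $\mu$ be as in (3.3). Lemma 1 gives $\rho<\varepsilon$. Choose orthonormal vectors $v_1,\dots,v_r$, and set
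$$x=\cos\theta\,v_k+\sin\theta\,v_{k+1},\qquad x'=\sin\theta\,v_k-\cos\theta\,v_{k+1}.$$
In the basis $x,x'$, the operator $a^2v_kv_k^T+b^2v_{k+1}v_{k+1}^T$ has the matrix
$$\begin{bmatrix}\mu^2&\mu\rho\\ \mu\rho&\rho^2+a^2b^2/\mu^2\end{bmatrix}.\tag{4.1}$$
For small $\eta>0$, define
$$p=\frac{\mu\rho}{\sqrt{\mu^2-\eta^2}},\qquad\nu=\Big(\frac{a^2b^2}{\mu^2}+\rho^2-p^2\Big)^{1/2}.$$
Since $0<\theta<\pi/4$, we have $ab<\mu^2<a^2$. As $\eta\to0$, we have $p\to\rho$ and $\nu\to ab/\mu$. We can therefore fix $\eta$ so that $p<\varepsilon$ and $b<\nu<\mu<a$.

Let the first three columns be
$$c_1=\eta x,\qquad c_2=\sqrt{\mu^2-\eta^2}\,x+p\,x',\qquad c_3=\nu x',$$
and let the remaining columns be $\sigma_iv_i$ for $i\ne k,k+1$. By (4.1), $UU^T=\sum_i\sigma_i^2v_iv_i^T$.

Take $\mathrm{tol}_{\rm sv}<\sigma_r$. Use $\mathrm{tol}>p$ for $c_2$ and $\mathrm{tol}\le\sigma_r$ afterward. If $\varepsilon\le\sigma_r$, any fixed common tolerance in $(p,\sigma_r)$ meets these requirements. The algorithm removes $p\,x'$ from $c_2$ and makes no other truncation. Thus $e=p$ and
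$$\tilde U\tilde U^T=\mu^2xx^T+\nu^2x'x'^T+\sum_{i\ne k,k+1}\sigma_i^2v_iv_i^T.$$
The computed modes with indices $k$ and $k+1$ are $x$ and $x'$, and the others are exact. Exactly one of these two indices belongs to $J$, so $\theta_J=\theta$. This proves (a).

For (b), replace $c_2$ by $T$ copies of $c_2/\sqrt T$, where $\varepsilon/\sqrt T<\min(\eta,\sigma_r)$. Each copy is $p$ truncated and no other truncation occurs. The matrices $UU^T$ and $\tilde U\tilde U^T$ are the same as before. ∎

Part (a) shows that (3.4) with $q=1$ is the exact supremum of the mode error for each such spectrum. Part (b) concerns the a priori bound obtained from (3.1) and (3.4). Since $\rho_1\le\sqrt2\,\rho_2$, we have $\Theta_1(a,b,\varepsilon)\ge\Theta_2(a,b,\varepsilon/\sqrt2)$. The a priori bound therefore loses at most a factor $\sqrt2$ in the tolerances, again for each such spectrum.

Table 1 compares the exact worst case with earlier bounds by evaluating the formulas.

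| $e$ | Bound from [7] | Davis–Kahan bound $\frac12\arcsin(2e/g)$ | Exact worst case |
|---|---|---|---|
| 0.1 | 0.527 | 0.101 | 0.067 |
| 0.4 | 1.178 | 0.464 | 0.273 |
| 0.7 | not applicable | not applicable | 0.505 |

*Table 1: Error in the first mode, in radians, for $\sigma_1=2$ and $\sigma_2=1$.*

The extremal errors for the Frobenius and operator norms generally have rank two. To produce them, we show that the algorithm can imitate a prescribed perturbation when the data also contain some much larger modes.

**Proposition 2.** Let $A,\tilde A\in\mathbb R^{n\times n}$, with $\tilde A$ invertible. Fix tolerances $\mathrm{tol}>\|A-\tilde A\|$ and $0<\mathrm{tol}_{\rm sv}<\sigma_n(\tilde A)$, and let $t$ exceed both. Apply the algorithm to
$$U_L=\begin{bmatrix}tI&LI&L^2I\\(t/L)\tilde A&A&0\end{bmatrix}.$$
For large $L$, the output $\tilde U_L$ satisfies $\|U_L-\tilde U_L\|\le\|A-\tilde A\|$ and $e_2\le\|A-\tilde A\|_2$. Moreover, with $\ell=(t^2+L^2+L^4)^{1/2}$, there are orthogonal matrices $O_L$ such that, as $L\to\infty$,
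$$U_LO_L=\begin{bmatrix}0&0&\ell I\\0&A&0\end{bmatrix}+o(1),\qquad
\tilde U_LO_L=\begin{bmatrix}0&0&\ell I\\0&\tilde A&0\end{bmatrix}+o(1).\tag{4.2}$$

*Proof.* The first block of columns has smallest singular value at least $t$, so it is processed exactly. Its range is the graph of $\tilde A/L$. Let $\Pi$ be the orthogonal projection onto this graph.

The residuals of the second block are the columns of $(I-\Pi)\begin{bmatrix}0\\A-\tilde A\end{bmatrix}$. They are shorter than $\mathrm{tol}$, so all of them are truncated. Since $\Pi\begin{bmatrix}0\\I\end{bmatrix}=O(1/L)$, the second block is stored as $\begin{bmatrix}LI\\ \tilde A\end{bmatrix}+O(1/L)$.

For the third block, consider
$$N=\begin{bmatrix}LI&L^2I\\ \tilde A&0\end{bmatrix},\qquad N^{-1}=\begin{bmatrix}0&\tilde A^{-1}\\L^{-2}I&-L^{-1}\tilde A^{-1}\end{bmatrix}.$$
The distance from a column of $N$ to the span of the others is the reciprocal of the length of the corresponding row of $N^{-1}$. For the last $n$ columns this distance tends to infinity, so they are not $p$ truncated.

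After $i$ of these columns, the matrix $\hat U$ has rank at most $n+i$. Up to $O(1/L)$, it contains $n+i$ columns of $N$. Hence
$$\sigma_{n+i}(\hat U)\ge\sigma_{2n}(N)-O(1/L)\to\sigma_n(\tilde A),$$
and no singular value is discarded. The only errors are therefore the residuals of the second block, which proves the two inequalities.

Finally, choose $3\times3$ rotations $o_L\to I$ with $(t,L,L^2)\,o_L=(0,0,\ell)$. Then $O_L=o_L\otimes I_n$ gives (4.2). ∎

By (4.2) and Theorem 5, the last $n$ singular values of $U_L$ and $\tilde U_L$, and their separated singular subspaces, converge to those of $A$ and $\tilde A$.

**Corollary 1.** (a) For every $c<\sqrt{3/2}$, there are runs with fixed equal tolerances and a mode $j$ for which
$$\theta_{\{j\}}>c\,\|U-\tilde U\|/g,$$
with $\|U-\tilde U\|/g$ arbitrarily small.

(b) Let $a>b>0$ and $0<\varepsilon<(a-b)/\sqrt2$. There is a sequence of runs with fixed tolerances and $e_2\le\varepsilon$ such that $\sigma_3\to a$, $\sigma_4\to b$, and $\theta_{\{1,2,3\}}\to\Theta_2(a,b,\varepsilon)$.

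*Proof.* For (a), let $0<\beta<1$ and
$$A=\begin{bmatrix}2&0&0\\0&1&0\\0&0&\beta\end{bmatrix},\qquad
\tilde A=A+\frac\varepsilon4\begin{bmatrix}0&1&0\\4&0&0\\0&\sqrt{15}&0\end{bmatrix}.$$
Then $\|A-\tilde A\|=\varepsilon$. To first order, the $(1,2)$ and $(3,2)$ entries of $\tilde A\tilde A^T$ are $9\varepsilon/4$ and $\sqrt{15}\,\varepsilon/4$. Hence
$$\tilde v_2=\Big(-\frac{3\varepsilon}4,\ 1,\ \frac{\sqrt{15}\,\varepsilon}{4(1-\beta^2)}\Big)^T+O(\varepsilon^2).$$
The gap is $g=1-\beta$. Letting $\varepsilon\to0$ and then $\beta\to0$ gives $g\theta_{\{2\}}/\varepsilon\to\sqrt{24}/4=\sqrt{3/2}$. For $\varepsilon<\beta/2$, Proposition 2 applies with both tolerances equal to $\beta/2$. This proves (a) with $j=5$.

For (b), apply Proposition 2 to $A=\operatorname{diag}(a,b)$ and the extremal $2\times2$ matrix $\tilde A$ in the proof of Theorem 5, with $q=2$ and $\theta=\Theta_2(a,b,\varepsilon)$. Its singular values lie in $[b,a]$, so it is invertible. ∎

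All of these runs use only $p$ truncation. If only singular value truncation occurs, the proof of Proposition 1 gives $UU^T=\tilde U\tilde U^T+FF^T$. The effect on the modes is then of second order, as in the analysis of [4].

## 5 Conclusion

We found the exact worst case error in the modes of the incremental POD algorithm in terms of the singular values and the accumulated truncation $e_1$. The bound holds for $e_1<g/\sqrt2$, and it is sharp whenever a positive singular value lies below the selected ones. The same bound holds for the right singular vectors with a common normalization. When only the operator norm error is known, the two neighbors of a singular value can act together. This raises the constant in Wedin's theorem from $1$ to exactly $\sqrt{3/2}$, and the algorithm itself can approach that value.

We have not treated the range $g/\sqrt2\le e_1<g$ or round-off errors. We have shown that (3.6) is optimal to first order, but we do not claim it is attained for every finite $\varepsilon$.

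## 6 Appendix

This section concerns arbitrary real matrices $A$ and $\tilde A$, and $\sigma_i$ denotes the singular values of $A$. We append zero rows and columns as needed, so that the matrices are square and every index in use occurs. This changes no norm or angle.

The description of subspaces as graphs is taken from Stewart [12]. The continuity argument and the expansion about the center of a cluster follow the symmetric theory in [5] and [1, Chapter VII]. We also use Mirsky's inequality $\|(\sigma_i-\tilde\sigma_i)_i\|_{\ell^q}\le\|A-\tilde A\|_q$; see [1].

Given an admissible $J$, choose orthonormal bases in which $A=\operatorname{diag}(\Lambda,D)$, where $\Lambda=\operatorname{diag}(\sigma_j)_{j\in J}$ and $D=\operatorname{diag}(\sigma_i)_{i\notin J}$. For matrices $X$ and $Y$, put
$$B=X\Lambda-DY,\qquad C=Y\Lambda-DX.$$
Equivalently, for $i\notin J$ and $j\in J$,
$$X_{ij}=\frac{\sigma_jB_{ij}+\sigma_iC_{ij}}{\sigma_j^2-\sigma_i^2},\qquad
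Y_{ij}=\frac{\sigma_iB_{ij}+\sigma_jC_{ij}}{\sigma_j^2-\sigma_i^2}.\tag{6.1}$$
Let $\mathcal V$ and $\mathcal W$ be the ranges of $\begin{bmatrix}I\\X\end{bmatrix}$ and $\begin{bmatrix}I\\Y\end{bmatrix}$. Their largest angles with the first coordinate block are $\theta=\arctan\|X\|$ and $\phi=\arctan\|Y\|$. Every subspace of the same dimension at an angle less than $\pi/2$ has this form.

**Lemma 2.** Define
$$B_0=(I+XX^T)^{-1/2}B\,(I+Y^TY)^{-1/2},\qquad C_0=(I+YY^T)^{-1/2}C\,(I+X^TX)^{-1/2}.$$
If $\tilde A\mathcal W\subset\mathcal V$ and $\tilde A^T\mathcal V\subset\mathcal W$, then for $1\le q\le\infty$,
$$\cos\theta\cos\phi\,\|\operatorname{diag}(B,C)\|_q\le\|\operatorname{diag}(B_0,C_0)\|_q\le\|A-\tilde A\|_q.$$
For any $X$ and $Y$, there is such an $\tilde A$ for which the second inequality is an equality.

*Proof.* The first inequality follows from $\|(I+XX^T)^{1/2}\|=\sec\theta$ and the three analogous identities.

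For the second, use the orthonormal bases
$$\begin{bmatrix}I\\X\end{bmatrix}(I+X^TX)^{-1/2},\qquad\begin{bmatrix}-X^T\\I\end{bmatrix}(I+XX^T)^{-1/2}$$
of $\mathcal V$ and $\mathcal V^\perp$, and the corresponding bases of $\mathcal W$ and $\mathcal W^\perp$. In these bases $\tilde A$ is block diagonal, while the off-diagonal blocks of $A$ are $-B_0$ and $-C_0^T$.

The off-diagonal part of a block matrix $E$ is $\frac12(E-\Gamma E\Gamma)$ with $\Gamma=\operatorname{diag}(I,-I)$, so its norm is at most $\|E\|_q$. Equality holds if $\tilde A$ is obtained from $A$ by deleting the two off-diagonal blocks. ∎

For $q\le2$, the worst perturbation involves only two adjacent singular values.

**Theorem 5.** Let $1\le q\le2$ and $0<\theta<\pi/4$. Let $J$ be admissible for $A$, and put
$$\rho=\min_{k\in\partial J}\rho_q(\sigma_k,\sigma_{k+1},\theta).$$
If $\|A-\tilde A\|_q<\rho$, then $J$ is admissible for $\tilde A$ and $\max(\theta_J,\phi_J)<\theta$. If also $J=\{j\}$, one choice of sign makes both $v_j^T\tilde v_j$ and $w_j^T\tilde w_j$ positive. Conversely, there is an $\tilde A$ with $\|A-\tilde A\|_q=\rho$ and $\theta_J=\theta$.

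*Proof.* Let $A_t=A+t(\tilde A-A)$ for $0\le t\le1$. By Mirsky's inequality, a difference of two singular values changes by at most $2^{1-1/q}\|A-\tilde A\|_q$ along this path. By (3.2), $J$ remains admissible. The singular subspaces of $A_t$ for $J$ therefore vary continuously.

Suppose the larger of the two angles equals $\theta$ for some $t$. After transposing if necessary, the left angle is $\theta$ and the right angle is $\phi\le\theta$. Write the two subspaces as graphs of $X$ and $Y$. Since $\|X\|=\tan\theta$ and $\|Y\|=\tan\phi$,
$$1=\cos\theta\cos\phi\,\Big(\frac{\|X\|^2}{\sin^2\theta}+\frac{\|Y\|^2}{\cos^2\theta}\Big)^{1/2}.\tag{6.2}$$

Fix $i\notin J$ and $j\in J$, and let $a$ and $b$ be the larger and smaller of $\sigma_i,\sigma_j$. By (6.1), the map
$$(B_{ij},C_{ij})\mapsto(X_{ij}/\sin\theta,\ Y_{ij}/\cos\theta)$$
is $K_\theta(a,b)$, up to a sign and an exchange of columns. The entries of $K_\theta(a,b)$ are nonnegative, nonincreasing in $a$, and nondecreasing in $b$. Some $k\in\partial J$ satisfies $a\ge\sigma_k>\sigma_{k+1}\ge b$, so
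$$\frac{X_{ij}^2}{\sin^2\theta}+\frac{Y_{ij}^2}{\cos^2\theta}\le\rho^{-2}\big(|B_{ij}|^q+|C_{ij}|^q\big)^{2/q}.$$
Sum over $i$ and $j$, and use the triangle inequality in $\ell^{2/q}$. Since $\|\cdot\|\le\|\cdot\|_2\le\|\cdot\|_q$, equation (6.2) and Lemma 2 give
$$\rho\le\cos\theta\cos\phi\,\big(\|B\|_2^q+\|C\|_2^q\big)^{1/q}\le\|A-A_t\|_q<\rho.$$
This contradiction shows that both angles stay below $\theta$.

For $J=\{j\}$, choose the singular vector pair of $A_t$ continuously, starting from $(v_j,w_j)$. Neither inner product with the starting vectors can vanish, so both remain positive.

For the converse, let $k$ attain the minimum, and put $a=\sigma_k$ and $b=\sigma_{k+1}$. Choose $\xi,\zeta\ge0$ and $\phi\in[0,\pi/2]$ with
$$(\xi^q+\zeta^q)^{1/q}=\rho,\qquad K_\theta(a,b)\,(\xi,\zeta)^T=(\cos\phi,\sin\phi)^T.$$
Since $\sin\theta<\cos\theta$, we have $\xi\ge\zeta$; otherwise exchanging them would give a longer image. Thus $\sin(\theta-\phi)=(\xi-\zeta)/(a+b)\ge0$, and $\phi\le\theta$.

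Rotate the left basis of the block $\operatorname{diag}(a,b)$ by $\theta$ and the right basis by $\phi$. The block becomes
$$\begin{bmatrix}s_1&-\zeta\\-\xi&s_2\end{bmatrix},\qquad s_1-s_2=(a-b)\cos(\theta+\phi)>0,\qquad s_1s_2=ab+\xi\zeta.$$
Since $0<s_1\le a$, it follows that $a\ge s_1>s_2\ge b$. Deleting the two off-diagonal entries therefore preserves the order of the singular values and gives the required $\tilde A$. ∎

The constants $C_q$ come from the following inequality.

**Lemma 3.** Let $P$ and $Q$ be diagonal, with $|P_{ii}|+|Q_{ii}|\le1$ and $|Q_{ii}|\le2/3$. Then
$$\|PB+QC\|_q\le C_q\max(\|B\|_q,\|C\|_q).$$
The constant $5/3$ is valid for every unitarily invariant norm.

*Proof.* The triangle inequality gives $5/3$. Next, $(1-x)^2+2x^2\le1$ for $0\le x\le2/3$, so $P^2+2Q^2\preceq I$. Thus $[\,P\ \ \sqrt2\,Q\,]$ is a contraction. For $q\ge2$, this gives
$$\|PB+QC\|_q^2\le\|B^TB+\tfrac12C^TC\|_{q/2}\le\|B\|_q^2+\tfrac12\|C\|_q^2.$$

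Now let $1<q<2$ and $r=q'/2>1$. By duality, it suffices to prove $\|PH\|_{q'}+\|QH\|_{q'}\le C_q$ whenever $\|H\|_{q'}=1$. Set
$$G=\tfrac94H^TQ^2H,\qquad F=H^TH-G.$$
Both matrices are positive semidefinite, and $H^TP^2H\preceq F+G/9$.

If $z$ is a unit eigenvector of $G$ with eigenvalue $\gamma$, then $z^T(F+tG)^{r-1}z\ge(t\gamma)^{r-1}$ for $t\ge0$. This follows from the operator monotonicity of $x^{r-1}$ if $r\le2$, and from Jensen's inequality if $r\ge2$. Hence
$$\operatorname{tr}(F+G)^r-\operatorname{tr}(F+G/9)^r=r\int_{1/9}^1\operatorname{tr}\big[G(F+tG)^{r-1}\big]\,dt\ge(1-9^{-r})\operatorname{tr}G^r.$$
Since $\operatorname{tr}(F+G)^r=1$ and $\operatorname{tr}G^r=(3/2)^{q'}\|QH\|_{q'}^{q'}$, we obtain
$$\|PH\|_{q'}^{q'}+\omega\|QH\|_{q'}^{q'}\le1,\qquad\omega=\frac{3^{q'}-1}{2^{q'}}.\tag{6.3}$$
Hölder's inequality now gives $\|PH\|_{q'}+\|QH\|_{q'}\le(1+\omega^{1-q})^{1/q}=C_q$. ∎

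*Proof of Theorem 3.* Write $U=\operatorname{diag}(\Lambda,D)$, where $D$ contains the singular values outside $(a-\delta,b+\delta)$. Let $X$ and $Y$ be the corresponding lower blocks of $\tilde V$ and $\tilde W$. Their norms are the two quantities to be bounded. The matrices
$$B=X\tilde\Sigma-DY,\qquad C=Y\tilde\Sigma-DX$$
are the lower blocks of $-R$ and $-S$.

Set $c=(a+b)/2$, $h=(b-a)/2$, and $\ell=h+\delta\le c$. Let $Z=cI-\tilde\Sigma$, so that $\|Z\|\le h$. Then
$$(cI\mp D)(X\pm Y)-(X\pm Y)Z=B\pm C.$$
Since $\|(cI\mp D)^{-1}\|\le1/\ell$ and $h<\ell$, iteration gives
$$X\pm Y=\sum_{n\ge0}(cI\mp D)^{-n-1}(B\pm C)Z^n.$$
It follows that
$$X=\sum_{n\ge0}\ell^{-n-1}(P_nB+Q_nC)Z^n,$$
where $P_n$ and $Q_n$ are diagonal. At an entry $d$ of $D$, their entries are $(x+y)/2$ and $(x-y)/2$, with
$$x=\Big(\frac{\ell}{c-d}\Big)^{n+1},\qquad y=\Big(\frac{\ell}{c+d}\Big)^{n+1}.$$

If $0\le d\le c-\ell$, then $0<y\le x\le1$. If $d\ge c+\ell$, then $|x|\le1$ and $0<y\le1/3$, because $c+d\ge3\ell$. In both cases the hypotheses of Lemma 3 hold. Since $\sum_n h^n\ell^{-n-1}=1/\delta$, the bound for $X$ follows. The bound for $Y$ follows by symmetry.

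To prove optimality, take $U=\operatorname{diag}(I,D)$, where the entries of $D$ are $0$ or $2$. Take $\tilde\Sigma=I$ and $a=b=\delta=1$. Given $B$ and $C$, define $X$ and $Y$ by (6.1). Up to the signs of its rows, $X=PB+QC$, where
$$(P_{ii},Q_{ii})=(1,0)\ \text{ if }D_{ii}=0,\qquad(P_{ii},Q_{ii})=(\tfrac13,\tfrac23)\ \text{ if }D_{ii}=2.$$
Let $\tilde V$ and $\tilde W$ be the orthonormal bases from Lemma 2 for the graphs of $\eta X$ and $\eta Y$. Up to $O(\eta^2)$, the norms of $(I-\Pi_v)\tilde V$, $R$, and $S$ are $\eta\|X\|_q$, $\eta\|B\|_q$, and $\eta\|C\|_q$. It remains to show that Lemma 3 is sharp for such $P$ and $Q$.

- For $q\ge2$, take $D=\operatorname{diag}(0,2)$, $B=\frac14(\sqrt{15},1)^T$, and $C=(0,1)^T$. Then $\|X\|_q=\sqrt{3/2}$.
- For $q=1$, take the same $D$, with $B=\operatorname{diag}(1,0)$ and $C=\operatorname{diag}(0,1)$. Then $\|X\|_1=5/3$.
- For $1<q<2$, let $D$ be $N\times N$ with a fraction $z$ of its diagonal entries equal to $2$, and take $H=N^{-1/q'}I$. Then (6.3) is an equality, with second term $(1-3^{-q'})z$. Hölder's inequality is an equality when this term is $\omega^{1-q}/(1+\omega^{1-q})$. The required $z$ lies in $(0,1)$, because $\omega\ge1$ and $1-3^{-q'}\ge8/9$. Approximating $z$ by rationals and using duality gives the constant $C_q$. ∎

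*Proof of Theorem 2.* Take $A=U$ and $J=\{j\}$, so that $X,Y,B,C$ in (6.1) are vectors. By duality, the maximum of $\|X\|$ over $\|B\|,\|C\|\le1$ is the expression (3.5) with the sums taken over all $i\ne j$. Both coefficients in (3.5) increase as $\sigma_i$ approaches $\sigma_j$ from either side, so only $i=j\pm1$ are needed. Thus
$$\|X\|\le\kappa_j\max(\|B\|,\|C\|),\tag{6.4}$$
and equality is attained for some nonzero $B,C$.

Concentrating $z$ on the nearest neighbor gives $g\kappa_j\ge1$. By (6.1), $gX=P_0B+Q_0C$, with $P_0,Q_0$ as in the preceding proof for $c=\sigma_j$ and $\ell=g$. Lemma 3 therefore gives $g\kappa_j\le\sqrt{3/2}$. Also, each $2\times2$ system in (6.1) has norm $|\sigma_j-\sigma_i|^{-1}$, so
$$g^2(\|X\|^2+\|Y\|^2)\le\|B\|^2+\|C\|^2.\tag{6.5}$$

Suppose first that $\vartheta\le\pi/4$. After transposing if necessary, the left angle is $\vartheta$ and the right angle is $\phi\le\vartheta$. Let $X$ and $Y$ describe the perturbed singular vectors, and set
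$$u=\sin\vartheta\cos\phi=\cos\vartheta\cos\phi\,\|X\|,\qquad v=\cos\vartheta\sin\phi=\cos\vartheta\cos\phi\,\|Y\|.$$
Lemma 2, (6.4), and (6.5) give $u\le\kappa_j\varepsilon$ and $u^2+v^2\le2\varepsilon^2/g^2$. Consequently,
$$\tfrac14\sin^22\vartheta=(u^2+v^2)\sin^2\vartheta+u^2\cos2\vartheta\le\frac{\varepsilon^2}{g^2}\Big(1+(g^2\kappa_j^2-1)\cos2\vartheta\Big).$$
This is (3.6).

In particular, $\vartheta=\pi/4$ would force $\varepsilon\ge g/2$. Since $\varepsilon<g/2$, the set $J$ remains admissible along the segment from $U$ to $\tilde U$, and the angles vary continuously on it. They therefore never reach $\pi/4$.

Finally, choose $B$ and $C$ attaining (6.4) with $\max(\|B\|,\|C\|)=1$. Apply the equality case of Lemma 2 to the graphs of $\eta X$ and $\eta Y$. The resulting matrix satisfies $\|U-\tilde U\|=\eta+O(\eta^3)$. Its $1\times1$ block tends to $\sigma_j$, so this block is its $j$th singular value for small $\eta$. Hence $\theta_J=\arctan(\kappa_j\eta)$, and the coefficient $\kappa_j$ cannot be reduced. ∎

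## References

1. R. Bhatia. *Matrix Analysis*. Springer, 1997.
2. M. Brand. Incremental singular value decomposition of uncertain data with missing values. In *Computer Vision – ECCV 2002*, Springer, 2002.
3. T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.*, 46, 2018.
4. Y. Chahlaoui, K. Gallivan, and P. Van Dooren. Recursive calculation of dominant singular subspaces. *SIAM J. Matrix Anal. Appl.*, 25, 2003.
5. C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.
6. F. M. Dopico. A note on sin Θ theorems for singular subspace variations. *BIT*, 40, 2000.
7. H. Fareed and J. R. Singler. Error analysis of an incremental POD algorithm for PDE simulation data. arXiv:1803.06313, 2018.
8. H. Fareed, J. R. Singler, Y. Zhang, and J. Shen. Incremental proper orthogonal decomposition for PDE simulation data. *Comput. Math. Appl.*, 75, 2018.
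9. R.-C. Li, N. Truhar, and L.-H. Zhang. On Stewart's perturbation theorem for SVD. arXiv:2406.06901, 2024.
10. X. Li, J. R. Singler, and X. He. Incremental data compression for PDE-constrained optimization with a data assimilation application. arXiv:2404.09323, 2024.
11. H. Lyu and R. Wang. An exact sin Θ formula for matrix perturbation analysis and its applications. arXiv:2011.07669, 2020.
12. G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Rev.*, 15, 1973.
13. J.-G. Sun. Perturbation analysis of singular subspaces and deflating subspaces. *Numer. Math.*, 73, 1996.
14. P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 1972.
15. Y. Zhang. An improved incremental singular value decomposition and new error bounds. arXiv:2204.05398, version of May 2026.
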